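# Limits of Bifurcation Detection via Learning of Polynomial Homeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang (2023) detects bifurcations from the error of matching a system to stable linear dynamics through a polynomial map of degree $d$. His guarantee rests on the least such error among maps with Jacobian determinant at least one in modulus. We study this error at the population level, for smooth flows that enter a ball in $\mathbb R^n$. For $n\ge2$, it is $O(d^{-(n-1)/n})$ whether or not the system has bifurcated, and this worst-case order is sharp. If the map must also be injective, the least uniform error converges to a quantity comparable to the $n$-th root of the *volume of the global attractor*. In particular, it tends to zero on both sides of the pitchfork bifurcation in Tang's example. Finally, for the supercritical scalar pitchfork and planar Hopf normal forms, we prove matching bounds for injective maps near the bifurcation. When the cubic coefficient is known only within a sufficiently wide fixed range, the *parameter resolution* of an error threshold has exact order $d^{-2/3}$.

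## 1. Introduction

A bifurcation is a loss of conjugacy to the dynamics at a reference parameter value. When only trajectories are available, one may try to fit the conjugacy and report a bifurcation when the fit is poor. Tang (2023) develops this idea with a linear reference and polynomial coordinates. His generalization bound contains an approximation term $\epsilon_d^2$, the least mean squared matching error over maps $h$ of degree at most $d$ with $|\det Dh|\ge1$. This term is expected to vanish as $d\to\infty$ if there is no bifurcation.

However, a detector also needs the converse, as well as rates from which to choose a threshold. This work determines how far the theory can be completed in these two directions. We consider smooth flows that enter a ball, a stable linear reference, and uniformly distributed initial states.

- **Jacobian constraint alone.** For $n\ge2$, every system has $\epsilon_d=O(d^{-(n-1)/n})$, so the converse is false. The worst-case order cannot be improved, even among systems that have not bifurcated (Theorem 1 and Corollary 6).
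- **Homeomorphisms of unrestricted degree.** For $n\ge2$ and injective $h$, the least uniform error tends to zero if and only if the global attractor has zero volume. More precisely, its limit is comparable to the $n$-th root of that volume (Theorem 2).
- **Homeomorphisms of degree $d$.** Suppose that a globally attracting equilibrium undergoes a nondegenerate supercritical scalar pitchfork or planar Hopf bifurcation at $\alpha=0$. For $-cd^{-2/3}\le\alpha\le c$, the $L^p$ error is at least of order $(\sqrt{\alpha_+}+d^{-1/3})^{1+n/p}$, where $\alpha_+=\max\{\alpha,0\}$ (Corollary 4). The normal forms attain this order (Theorem 5). Over normal forms with an uncertain cubic coefficient, detection by a threshold at distance $\alpha$ requires, and is achieved by, degree of order $\alpha^{-3/2}$ (Corollary 7).

This work is related to the matching of dynamical systems (Bollt et al., 2018; Chen et al., 2024) and to the theory of linearizing maps. Kvalheim and Sontag (2025), following Grüne et al. (1999), linearize asymptotically stable equilibria without hyperbolicity. Kvalheim and Arathoon (2023) characterize linearizability by embeddings. Liu et al. (2025) show, under compactness and countability assumptions, that continuous linear immersions collapse all limit sets, and that learned ones do so asymptotically. Kvalheim and Sontag (2024) show that mean squared losses can miss topological obstructions in autoencoders. These results give no rates in the degree and impose no Jacobian bound. Degree lower bounds are known for polynomial Lyapunov functions (Zhao et al., 2026), but we know of none for the matching error.

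Several of our tools are borrowed. Oscillating maps with the exponent $(n-1)/n$ appear in the theory of weak Jacobians (Brezis and Nguyen, 2011), and we count preimages by the Rolle argument of Khovanskii (1991). The conjugacy along orbits in Section 3.2 is the standard one, to which we add control of the Jacobian. The cutoff functions in Section 3.4 are those of Hörmander (1983, §1.3).

## 2. Preliminaries and Problem Settings

Let $B_r$ be the closed ball of radius $r$ about the origin, and let $\mathcal X=B_1$. We consider a smooth system $\dot x=f(x)$ with flow $S^t$, a reference $\dot y=Ay$, and a sampling time $\tau>0$.

**Assumption 1.** The field $f$ points strictly into $\mathcal X$ on $\partial\mathcal X$, and $A+A^\top\preceq-2bI$ for some $b>0$.

This assumption is in force throughout. Other balls reduce to $\mathcal X$ by translation and scaling. Every Hurwitz matrix satisfies the second condition after a linear change of $y$ with determinant one. These reductions change the errors below by bounded factors only.

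Write $F=S^\tau$ and $\bar A=e^{A\tau}$, so that $\|\bar A\|\le e^{-b\tau}$. The *global attractor* is $\Lambda=\bigcap_{t\ge0}S^t\mathcal X$. Let $\mathrm{vol}$ be Lebesgue measure, normalized so that $\mathrm{vol}(B_r)=r^n$. For $1\le p\le\infty$, let $\|\cdot\|_{p,Y}$ be the $L^p(\mathrm{vol})$ norm on $Y$, with $Y$ omitted when $Y=\mathcal X$. Put $\nu=1+n/p$.

**Definition.** A map $h:\mathcal X\to\mathbb R^n$ is *admissible* if it is a polynomial of total degree at most $d$ and $|\det Dh|\ge1$ on $\mathcal X$. The *residual* of a map $h$ is $E_h=h\circ F-\bar Ah$. We set
$$
\epsilon_{d,p}=\inf_{h\text{ admissible}}\|E_h\|_p,\qquad
\eta_{d,p}=\inf_{h\text{ admissible and injective}}\|E_h\|_p .
$$

Thus $\epsilon_{d,p}\le\eta_{d,p}$, with equality for $n=1$. Under uniform sampling, Tang's $\epsilon_d$ equals $\epsilon_{d,2}$ when the prediction horizon is $P=1$. For general $P$, a change of variables places it between $P^{-1/2}\epsilon_{d,2}$ and $e^{P\tau L/2}\epsilon_{d,2}$, where $L=\max_{\mathcal X}|\operatorname{div}f|$.

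**Problem 1.** Determine the worst-case order of $\epsilon_{d,p}$ and the size of $\lim_{d\to\infty}\eta_{d,p}$.

For the behavior near a bifurcation, our model is
$$
\dot x=(\alpha-\ell|x|^2)x+\Omega x,\qquad A=-bI+\Omega, \tag{1}
$$
with $\Omega^\top=-\Omega$, $0<\ell\le1$ and $-b\le\alpha<\ell$. This is the pitchfork normal form for $n=1$, and the Hopf normal form with constant frequency for $n=2$ and $\Omega\neq0$. The matrix $A$ is its linearization at $\alpha=-b$. For $\alpha\le0$, the origin is globally asymptotically stable and the system is conjugate to the reference. For $\alpha>0$, it has bifurcated and $\Lambda=B_{\sqrt{\alpha/\ell}}$.

**Problem 2.** Determine the smallest $\alpha>0$ that a threshold on $\eta_{d,p}$ can detect without false alarms.

We use the following classical results.

**Fact 1** (cf. Kellogg, 1928; DeVore and Lorentz, 1993; Cheney, 1966).

(i) A real polynomial $u$ of degree at most $d$ satisfies $\max_{B_1}|\nabla u|\le d^2\max_{B_1}|u|$.

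(ii) If such a $u$ is univariate and $|u|\le1$ on $[-1,1]$, then $|u(z)|\le(|z|+\sqrt{1+|z|^2})^d\le e^{d|z|}$ for all $z\in\mathbb C$.

(iii) If $u\in C^m[-1,1]$ and $1\le m\le d/2$, some polynomial of degree less than $d$ is uniformly within $(\pi/d)^m\max|u^{(m)}|$ of $u$.

Let $h$ be a polynomial map of degree at most $d$. Apply (i) to the component of $h$ along its largest value on $B_r$. It follows that $|h|$ is at least half its maximum on a ball of radius $r/(4d^2)$ inside $B_r$. Hence
$$
\max_{B_r}|h|\le2(4d^2/r)^n\|h\|_{p,B_r},\qquad 0<r\le1. \tag{2}
$$

**Fact 2** (cf. Moser, 1965; Teixeira, 2017). On a sphere of positive dimension, two smooth positive densities of equal mass are related by a diffeomorphism isotopic to the identity. On a smooth closed ball, two such densities that agree near the boundary are related by a diffeomorphism equal to the identity near the boundary.

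## 3. Error Analysis

Each result below is stated after its proof. Unless indicated otherwise, positive constants $c,C$ depend only on $n,A,\tau$ and may change between occurrences. They never depend on $d,p,\alpha,\ell$.

### 3.1. The Jacobian Constraint

Let $n\ge2$. We construct an admissible map that is small everywhere. For a large integer $\omega$, let $\mathsf c,\mathsf s$ be the Taylor polynomials of cosine and sine of order $4\omega$. Since $\omega^{4\omega}/(4\omega)!\le(e/4)^{4\omega}$, their errors in $C^1[-\omega,\omega]$ tend to zero. Starting from $u_0=x_n$, define
$$
W_j=(2^j+u_{j-1})\,\mathsf c(\omega x_j),\qquad u_j=(2^j+u_{j-1})\,\mathsf s(\omega x_j),\qquad 1\le j<n,
$$
and put $W_n=u_{n-1}$. The map $W$ has degree at most $1+4\omega(n-1)$. By induction, $|u_j|\le2^{j+1}-1+o(1)$ on $\mathcal X$, so $|W|\le C_n$.

Step $j$ replaces the coordinates $(u_{j-1},x_j)$ by $(W_j,u_j)$, with determinant
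$$
\omega\,(2^j+u_{j-1})\,(\mathsf c\mathsf s'-\mathsf s\mathsf c')(\omega x_j)\ge(1-o(1))\,\omega .
$$
Thus $|\det DW|\ge\omega^{n-1}/2$ for large $\omega$. With $\omega=\lfloor(d-1)/(4n-4)\rfloor$, the map $h=(2\omega^{1-n})^{1/n}W$ is admissible, and $|E_h|\le2\max_{\mathcal X}|h|$. The identity map covers the finitely many small values of $d$. This proves the following.

**Theorem 1.** *For $n\ge2$, every system satisfying Assumption 1 has $\epsilon_{d,p}\le C_nd^{-(n-1)/n}$ for all $d\ge1$ and $1\le p\le\infty$.*

Next we show that admissible maps cannot be of smaller order. Let $h$ be admissible and $n\ge2$. By Sard's theorem, almost every $(y_2,\dots,y_n)$ is a regular value of the restriction of $(h_2,\dots,h_n)$ to $\partial\mathcal X$. For such a value,
$$
Z=\{x\in\mathcal X: h_2(x)=y_2,\dots,h_n(x)=y_n\}
$$
is a compact one-dimensional manifold with boundary $Z\cap\partial\mathcal X$. Its boundary points are nondegenerate solutions of one quadratic equation and $n-1$ equations of degree at most $d$. By Bézout's theorem, there are at most $2d^{n-1}$ of them.

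Since $Dh$ is invertible, the derivative of $h_1$ along $Z$ never vanishes. So $Z$ contains no circle, and each of its arcs contains at most one preimage of $y$. Almost every $y$ therefore has at most $d^{n-1}$ preimages in $\mathcal X$. This also holds for $n=1$.

If almost every point has at most $m$ preimages, the area formula gives $\mathrm{vol}\{x\in\mathcal X:|h(x)|\le t\}\le mt^n$. Taking $t^n=\mathrm{vol}(Y)/(2m)$, we find $|h|>t$ on at least half of $Y$. This yields the following estimate.

**Lemma 1.** *For $n\ge1$, admissible $h$ and measurable $Y\subseteq\mathcal X$,*
$$
\|h\|_{p,Y}\ge\tfrac14\,m^{-1/n}\,\mathrm{vol}(Y)^{\nu/n},
$$
*where $m=d^{n-1}$ in general and $m=1$ if $h$ is injective.*

### 3.2. Homeomorphisms and Attractor Volume

The maps of Theorem 1 are far from injective, so we now ask what injectivity restores. Put
$$
v=\mathrm{vol}(\Lambda),\qquad \delta=\max\{0,\max_\Lambda\operatorname{div}f\},\qquad \gamma_p=e^{-\tau\delta/p}-e^{-b\tau}.
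$$
Since $F\Lambda=\Lambda$, a change of variables gives
$$
e^{-\tau\delta/p}\|h\|_{p,\Lambda}\le\|h\circ F\|_{p,\Lambda}\le e^{-b\tau}\|h\|_{p,\Lambda}+\|E_h\|_p .
$$
Hence $\|E_h\|_p\ge\gamma_p\|h\|_{p,\Lambda}$. Lemma 1 then gives the lower bounds in Theorem 2.

For the upper bound, let $n\ge2$ and fix $r>v^{1/n}$. We build an embedding with Jacobian greater than one that conjugates the flows outside a neighborhood of $\Lambda$, and maps that neighborhood onto $B_r$.

*Step 1: a boundary density.* The map $(t,z)\mapsto S^tz$ is a diffeomorphism from $[0,\infty)\times\partial\mathcal X$ onto $\mathcal X\setminus\Lambda$. Write the pullback of $\mathrm{vol}$ as $w(t,z)\,dt\,dz$. Then $w>0$, $|\partial_tw|\le Lw$ and $\iint w\le1$. With $\kappa=-\operatorname{tr}A>0$, define
$$
q_T(z)=e^{-\kappa T}w(0,z)+(\kappa+L)\int_0^Te^{-\kappa(T-t)}w(t,z)\,dt .
$$
This function is smooth and positive. Integrating $\partial_t(e^{\kappa t}w)\le(\kappa+L)e^{\kappa t}w$ gives
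$$
e^{-\kappa(T-t)}w(t,z)\le q_T(z),\qquad 0\le t\le T. \tag{3}
$$
By dominated convergence, $\int q_T\,dz\to0$ as $T\to\infty$. Take any $T>\tau$ so large that $\int q_T\,dz<\kappa r^n$ and that $\mathcal D=S^T\mathcal X$ has $\mathrm{vol}(\mathcal D)<r^n$.

*Step 2: the exterior.* Let $\mu$ be the inward flux density of the field $Ay$ on $\partial B_r$, taken with respect to $\mathrm{vol}$. It is positive and has mass $\kappa r^n$. By Fact 2, there is a diffeomorphism $\psi:\partial\mathcal X\to\partial B_r$, isotopic to $z\mapsto rz$, with $\psi^*\mu=\lambda q_T\,dz$ for a constant $\lambda>1$. Set
$$
h_0(S^tz)=e^{A(t-T)}\psi(z).
$$
This embeds $\mathcal X\setminus\Lambda$, conjugates the flows, and maps $\mathcal X\setminus\mathcal D$ outside $B_r$. By (3),
$$
|\det Dh_0(S^tz)|=\frac{\lambda\,q_T(z)\,e^{\kappa(T-t)}}{w(t,z)}\ge\lambda>1,\qquad 0\le t\le T .
$$

*Step 3: the interior.* The isotopy extends $\psi\circ S^{-T}$ to a diffeomorphism $h_1:\mathcal D\to B_r$. By uniqueness of collars (Hirsch, 1976), we may take $h_1=h_0$ near $\partial\mathcal D$. Then $J_1=|\det Dh_1|$ exceeds one near $\partial\mathcal D$, and $\int_{\mathcal D}J_1\,d\mathrm{vol}=r^n$.

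Let $0\le\xi\le1$ be a smooth function, equal to one near $\partial\mathcal D$ and supported in a thin collar. Choose the constant $a$ so that $J=\xi J_1+(1-\xi)a$ has integral $r^n$. As the collar shrinks, $a\to r^n/\mathrm{vol}(\mathcal D)>1$, so we can arrange $J>1$ everywhere.

By Fact 2, precomposing $h_1$ with a diffeomorphism equal to the identity near $\partial\mathcal D$ changes its Jacobian to $J$. Gluing the result to $h_0$ gives a smooth embedding $h$ of $\mathcal X$ with $|\det Dh|>1$.

*Step 4: the residual.* Outside $S^{T-\tau}\mathcal X$, we have $E_h=0$. Inside this set, both $h(Fx)$ and $\bar Ah(x)$ lie in $B_r$. Therefore
$$
\|E_h\|_p\le2r\,\mathrm{vol}(S^{T-\tau}\mathcal X)^{1/p}.
$$
Polynomials are dense in $C^1(\mathcal X)$, and the embeddings with $|\det Dh|>1$ form an open set in that space. So the same bound holds for the monotone limit $\lim_d\eta_{d,p}$. Letting $T\to\infty$ and then $r\downarrow v^{1/n}$ completes the proof.

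**Theorem 2.** *Under Assumption 1, for all $n,d\ge1$ and $1\le p\le\infty$,*
$$
\eta_{d,p}\ge\tfrac14\gamma_p\,v^{\nu/n},\qquad \epsilon_{d,p}\ge\tfrac14\gamma_p\,v^{\nu/n}d^{-(n-1)/n}.
$$
*If $n\ge2$, then $\lim_d\eta_{d,p}\le2v^{\nu/n}$. In particular, for $n\ge2$,*
$$
\tfrac14(1-e^{-b\tau})\,\mathrm{vol}(\Lambda)^{1/n}\le\lim_{d\to\infty}\eta_{d,\infty}\le2\,\mathrm{vol}(\Lambda)^{1/n}.
$$

For finite $p$, the lower bounds are informative when $\delta<pb$. The upper bound needs no such condition.

### 3.3. Lower Bound near a Bifurcation

At a critical parameter value, $\Lambda$ may be a single point, and Theorem 2 then gives no lower bound. We show that slow convergence forces an error of its own.

**Definition.** Let $\Gamma\ge1$ and $0<\ell\le1$. The system is *$(\Gamma,\ell)$-slow up to time $T$* if, for all $0\le t\le T$,
$$
B_{\Gamma^{-1}(1+\ell t)^{-1/2}}\subseteq S^t\mathcal X\subseteq B_{\Gamma(1+\ell t)^{-1/2}},\qquad e^{-\Gamma t}\le\det DS^t\le\Gamma e^{bt/2}\ \text{ on }\mathcal X .
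$$

We first bound the growth of a polynomial map $h$ of degree at most $d$. Write $M(r)=\max_{B_r}|h|$ and suppose that $M(1)=1$. We claim that
$$
\log M(R)\le3dR+\frac{\log M(r)}{\log_2(4R/r)},\qquad 0<r\le R\le1. \tag{4}
$$
Let $u(t)=\langle a,h(ta')\rangle$ for unit vectors $a,a'$. Consider $u(r(\zeta+\zeta^{-1})/2)$ on the annulus $1\le|\zeta|\le4R/r$. Its modulus is at most $M(r)\le1$ on the inner circle. By Fact 1(ii), it is at most $e^{3dR}$ on the outer circle. Every point of $[-R,R]$ corresponds to some $\zeta$ with $1\le|\zeta|\le2R/r$. Hadamard's three-circles theorem now gives (4).

Let $1/d\le\ell\le1$, and put
$$
\rho_0=(\ell d)^{-1/3},\qquad j=\lceil\rho_0d\rceil,\qquad k=Qj,
$$
where $Q$ is a large integer to be chosen. Suppose that the system is $(\Gamma,\ell)$-slow up to time $2Q\tau\rho_0d\ge k\tau$. Until $Q$ is fixed, constants may depend on $\Gamma$ but not on $Q$.

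We have $j\ge d^{2/3}$ and $1\le\rho_0^{-2}\le\ell j\le2\rho_0^{-2}$. Consequently,
$$
B_r\subseteq F^k\mathcal X\subseteq F^j\mathcal X\subseteq B_R,\qquad r=c\rho_0/\sqrt Q,\quad R=\min\{1,C\rho_0\}.
$$

Let $N_i=\|h\|_{p,F^i\mathcal X}$ and $s=\|E_h\|_p$. Iterating the definition of $E_h$ gives
$$
h=\bar A^kh\circ F^{-k}+\sum_{i=1}^k\bar A^{i-1}E_h\circ F^{-i}\quad\text{on }F^k\mathcal X,
$$
$$
h=\bar A^{-j}h\circ F^j-\sum_{i=0}^{j-1}\bar A^{-i-1}E_h\circ F^i\quad\text{on }\mathcal X .
$$
Put $\beta=b\tau/2$. Changing variables and using the two bounds on $\det DS^t$, we obtain
$$
N_k\le\Gamma e^{-\beta k}N_0+C_0s,\qquad N_0\le e^{Cj}(N_j+s), \tag{5}
$$
where $C_0=\Gamma e^\beta/(1-e^{-\beta})\ge1$.

We claim that $N_k\le2C_0s$ if $Q$ is large enough. The claim is homogeneous in $h$, so we normalize $M(1)=1$. Suppose that it fails. The first inequality in (5) then gives
$$
s\le N_k\le2\Gamma e^{-\beta Qj}.
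$$
Since $d\le j^{3/2}$ and $\rho_0^{-1}\le d^{1/3}$, the factor in (2) is at most $Q^{n/2}e^{Cj}$. Hence $\log M(r)\le-\beta Qj/2$ for large $Q$. As $dR\le Cj$, inequality (4) yields
$$
\log M(R)\le Cj-\frac{\beta Qj}{2\log_2(C\sqrt Q)} . \tag{6}
$$

On the other hand, $s\le N_k\le N_j\le M(R)$. Inequality (2) on $B_1$ and the second inequality in (5) give
$$
1=M(1)\le e^{Cj}M(R).
$$
Since $Q/\log Q\to\infty$, this contradicts (6) once $Q$ is large in terms of $n,A,\tau,\Gamma$.

Fix such a $Q$. Every polynomial map of degree at most $d$ now satisfies $\|h\|_{p,B_r}\le2C_0\|E_h\|_p$, with $r$ a fixed multiple of $\rho_0$. Lemma 1 gives the following result.

**Theorem 3.** *There are $K,c>0$, depending only on $n,A,\tau,\Gamma$, with the following property. If $1/d\le\ell\le1$ and the system is $(\Gamma,\ell)$-slow up to time $K\ell^{-1/3}d^{2/3}$, then for all $1\le p\le\infty$,*
$$
\eta_{d,p}\ge c(\ell d)^{-\nu/3},\qquad \epsilon_{d,p}\ge c(\ell d)^{-\nu/3}d^{-(n-1)/n}.
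$$

Now let $f_\alpha$ be a smooth family with $f_\alpha(0)=0$. Suppose that, in local coordinates $z$ centered at the origin and depending smoothly on $\alpha$,
$$
\tfrac{d}{dt}|z|^2=2|z|^2\big(\alpha-a(\alpha)|z|^2+O(|z|^3)\big),\qquad a_0:=a(0)>0. \tag{7}
$$
This is the standard form of a nondegenerate supercritical scalar pitchfork or planar Hopf bifurcation, with $\alpha$ the real part of the critical eigenvalue (Kuznetsov, 2023). Suppose also that the origin attracts all of $\mathcal X$ at $\alpha=0$.

Put $u=|z|^{-2}$. There is a small coordinate ball $\mathcal N$ such that, for all small $|\alpha|$, the field points into $\mathcal N$ and
$$
\operatorname{div}f_\alpha\le b/2,\qquad a_0\le\dot u+2\alpha u\le3a_0\qquad\text{on }\mathcal N\setminus\{0\}.
$$
By compactness and continuous dependence, there is a $t_0$ with $S^{t_0}\mathcal X\subseteq\mathcal N$ for all small $|\alpha|$. Thus $S^t\mathcal N\subseteq S^t\mathcal X\subseteq S^{t-t_0}\mathcal N$ for $t\ge t_0$.

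Along orbits starting on $\partial\mathcal N$, the differential inequality makes $u(t)$ comparable to $1+t$ as long as $|\alpha|t\le1$. Liouville's formula gives the required bounds on $\det DS^t$. So the system is $(\Gamma,1)$-slow up to time $1/|\alpha|$, with $\Gamma$ independent of $\alpha$. Theorem 3 therefore applies when $|\alpha|\le d^{-2/3}/K$.

For small $\alpha>0$, the set $\{|z|^2<2\alpha/(3a_0)\}$ is backward invariant, and so lies in $\Lambda$. Moreover, $\Lambda\subseteq\mathcal N$, so $\delta\le b/2$. Theorem 2 gives $\eta_{d,p}\ge c\alpha^{\nu/2}$. Combining the two ranges proves the following.

**Corollary 4.** *Suppose that (7) holds, that $f_0$ and $A$ satisfy Assumption 1, and that the origin attracts $\mathcal X$ under $f_0$. There is a $c>0$, depending on the family, $A$ and $\tau$, such that for all $d$ and $p$,*
$$
\eta_{d,p}\ge c\big(\sqrt{\alpha_+}+d^{-1/3}\big)^\nu\qquad\text{for }-cd^{-2/3}\le\alpha\le c .
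$$

### 3.4. Matching Upper Bound and Parameter Resolution

We turn to (1) with $1/d\le\ell\le1$, and put
$$
\rho=\sqrt{\alpha_+/\ell}+(\ell d)^{-1/3}.
$$

For the lower bound, note that $u=|x|^{-2}$ satisfies $\dot u=-2\alpha u+2\ell$. If $u(0)=1$ and $|\alpha|t\le1$, then $u(t)$ is within a factor $e^2$ of $1+2\ell t$. Also, $\operatorname{div}f=n\alpha-(n+2)\ell|x|^2$. So for $|\alpha|\le b/(2n)$, the system is $(\Gamma,\ell)$-slow up to time $1/|\alpha|$, with $\Gamma$ depending only on $n$ and $b$.

Theorem 3 covers $|\alpha|\le\ell^{1/3}d^{-2/3}/K$, where $\rho$ is comparable to $(\ell d)^{-1/3}$. For larger positive $\alpha$, the number $\rho$ is comparable to the radius of $\Lambda$, and Theorem 2 applies. This proves part (b) of Theorem 5.

For the upper bound, let $-b\le\alpha<\ell$ and
$$
\sigma=2\sqrt{\alpha_+/\ell}+H(\ell d)^{-1/3},
$$
where $H\ge220$ is a constant fixed in Step 4. Constants before that point do not depend on $H$. Since $\sigma\le H\rho$, it suffices to achieve the error $C\sigma^\nu$. The identity map does so if $\sigma>1/3$, so we assume $\sigma\le1/3$.

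*Step 1: reduction to one variable.* Let $\varphi$ be an odd polynomial of degree at most $d$ with $\varphi'\ge1$ on $[-1,1]$. Then $h(x)=\varphi(|x|)x/|x|$ is a polynomial of degree at most $d$. At $|x|=r$, its derivative is symmetric, with radial eigenvalue $\varphi'(r)$ and tangential eigenvalues $\varphi(r)/r$. Hence $Dh\succeq I$, and $h$ is admissible and injective. Moreover,
$$
(Dh\,f-Ah)(x)=(\mathcal L\varphi)(r)\,\frac xr,\qquad \mathcal L\varphi:=(\alpha r-\ell r^3)\varphi'+b\varphi .
$$
We have $E_h=\int_0^\tau e^{A(\tau-t)}(Dh\,f-Ah)\circ S^t\,dt$, and the divergence of $f$ is uniformly bounded. Therefore
$$
\|E_h\|_p\le C\,\|(\mathcal L\varphi)(|\cdot|)\|_p . \tag{8}
$$

*Step 2: an exact solution away from the origin.* On the region $U=\{z\in\mathbb C:|\arg z|<\pi/4,\ |z|>3\sigma/4\}$, we have
$$
|\ell z^2-\alpha|\ge\ell|z|^2/2 .
$$
For $\alpha\le0$, this follows from $\operatorname{Re}z^2>0$. For $\alpha>0$, it follows from $\alpha\le\ell\sigma^2/4$. Thus, for a constant $G>0$,
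$$
g(z)=G\sigma\exp\int_{2\sigma}^z\frac{b\,d\zeta}{\ell\zeta^3-\alpha\zeta}
$$
is holomorphic on $U$ and solves $\mathcal Lg=0$. It is positive and increasing on $[\sigma,1]$.

The discs of radius $\sigma/8$ centered on $[\sigma,1]$ lie in $U$. On them, the integral has modulus at most $2b/(\ell\sigma^2)$. Cauchy's estimate gives
$$
|g^{(i)}(r)|\le G\sigma\,i!\,(8/\sigma)^i\,e^{2b/(\ell\sigma^2)},\qquad \sigma\le r\le1. \tag{9}
$$

Since $\alpha\ge-b$ and $\ell\le1$, we also have $rg'/g\ge b/(b+r^2)\ge1-r^2/b$. It follows that on $[2\sigma,1]$,
$$
\frac{g(r)}r\ge\frac G2e^{-1/(2b)},\qquad g'(r)\ge\frac{Gb}{2(1+b)}e^{-1/(2b)} .
$$
We fix $G=G(b)$ so that $g'\ge14$ on this interval.

*Step 3: a monotone profile.* Put $k=\lfloor\sigma d/110\rfloor$, so that $2\le k\le d/2$. Let $\chi$ be the distribution function of a sum of independent uniform variables, one on $[1,3/2]$ and $k$ on $[0,1/(2k)]$. Then $\chi\in C^k$, it vanishes on $(-\infty,1]$, and it equals one on $[2,\infty)$. Furthermore,
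$$
0\le\chi'\le2,\qquad |\chi^{(i)}|\le(4k)^i\quad(0\le i\le k). \tag{10}
$$
The last bound holds because each derivative of $\chi'$ can be placed on a different convolution factor, whose derivative has total variation $4k$.

Define an odd function $\Phi\in C^k[-1,1]$ by
$$
\Phi(r)=2r\,[1-\chi(r/\sigma-1)]+g(r)\,\chi(r/\sigma),\qquad 0\le r\le1,
$$
where the second term is zero for $r\le\sigma$. On $[0,2\sigma]$, the first term is $2r$ and the second is nondecreasing. On $[2\sigma,1]$, the first term has derivative at least $-12$ and the second equals $g$. Hence $\Phi'\ge2$ everywhere.

The image of the second term under $\mathcal L$ is $(\alpha r-\ell r^3)g(r)\chi'(r/\sigma)/\sigma$. It is supported in $[\sigma,2\sigma]$, where $g\le G\sigma$. The first term is supported in $[0,3\sigma]$, is at most $6\sigma$, and has derivative at most $14$ in modulus. Consequently,
$$
|\mathcal L\Phi|\le C\sigma\ \text{ on }[0,3\sigma],\qquad \mathcal L\Phi=0\ \text{ on }[3\sigma,1]. \tag{11}
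$$

*Step 4: polynomial approximation.* By (9), (10) and the Leibniz rule,
$$
|\Phi^{(k)}|\le C(12k/\sigma)^k\,e^{2b/(\ell\sigma^2)}.
$$
Apply Fact 1(iii) to $\Phi'$ with $m=k-1$. Since $12\pi/110<1/e$, the approximation error is at most
$$
Cd\Big(\frac{12\pi k}{\sigma d}\Big)^ke^{2b/(\ell\sigma^2)}\le Cd\exp\Big(-\frac{\sigma d}{110}+\frac{2b}{\ell\sigma^2}\Big).
$$
We have $\ell\sigma^3d\ge H^3$ and $\sigma d\ge Hd^{2/3}$. If $H^3\ge440b$, the error is therefore at most $Cd\exp(-Hd^{2/3}/220)$. Fix $H$ so large that this is at most $d^{-n-1}$ for every $d\ge1$. The error is then at most $\sigma^{n+1}$.

Take the even part of the approximant and integrate it from zero. This gives an odd polynomial $\varphi$ of degree at most $d$ with
$$
|\varphi'-\Phi'|\le\sigma^{n+1},\qquad|\varphi-\Phi|\le\sigma^{n+1}\qquad\text{on }[-1,1].
$$
In particular, $\varphi'\ge1$. By (8) and (11), $\|E_h\|_p\le C(\sigma^{1+n/p}+\sigma^{n+1})\le C\sigma^\nu$. We have proved the following.

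**Theorem 5.** *Consider (1) with $n\ge1$, $1/d\le\ell\le1$ and $1\le p\le\infty$. There are $c,C>0$, depending only on $n,A,\tau$, such that:*

*(a) If $-b\le\alpha<\ell$, then $\eta_{d,p}\le C\rho^\nu$. This bound is achieved by a map with $Dh=Dh^\top\succeq I$ on $\mathcal X$.*

*(b) If $-c\ell^{1/3}d^{-2/3}\le\alpha\le c\ell$, then $\eta_{d,p}\ge c\rho^\nu$ and $\epsilon_{d,p}\ge c\rho^\nu d^{-(n-1)/n}$.*

Two choices in (b) show that Theorem 1 is sharp. The first is $\ell=1$ with a small fixed $\alpha>0$. The second is $\ell=1/d$ and $\alpha=-c/d$, for which $\rho=1$ and the origin is a globally attracting hyperbolic sink.

**Corollary 6.** *Let $n\ge2$ and $A=-bI+\Omega$. A fixed bifurcated system has $\epsilon_{d,p}$ of exact order $d^{-(n-1)/n}$. The supremum of $\epsilon_{d,p}$ over the systems (1) with $\alpha<0$ has the same order.*

Finally, we solve Problem 2. Take the constants of Theorem 5, with $c\le\min\{b,1/2\}$ and $C\ge1$. Fix $\ell_0>0$ with $\ell_0^{-1/3}>2C/c$, and let $d\ge1/\ell_0$ and $\ell_0\le\ell\le1$.

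For $\alpha\le0$, the error is at most $\theta_d:=C(\ell_0d)^{-\nu/3}$. For $0<\alpha\le c\ell_0$, it is at least $c\alpha^{\nu/2}$. The latter exceeds $\theta_d$ once $\alpha\ge C_1d^{-2/3}$, where $C_1=2(C/c)^2\ell_0^{-2/3}$.

Conversely, for $\ell=1$ and $0<\alpha\le d^{-2/3}$, the error is at most $C(2d^{-1/3})^\nu$. For $\ell=\ell_0$ and $\alpha=-c\ell_0^{1/3}d^{-2/3}$, it is at least $c(\ell_0d)^{-\nu/3}$, which is strictly larger.

**Corollary 7.** *With these constants and $d\ge1/\ell_0$, consider the systems (1) with $\ell_0\le\ell\le1$ and $-b\le\alpha\le c\ell_0$.*

*(a) The test $\eta_{d,p}>\theta_d$ has no false alarms and detects every system with $\alpha\ge C_1d^{-2/3}$.*

*(b) Every threshold on $\eta_{d,p}$ that has no false alarms misses all systems with $\ell=1$ and $0<\alpha\le d^{-2/3}$.*

These conclusions also cover Tang's convex barrier, when it is required to vanish throughout $\mathcal X$. That requirement is
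$$
Dh+Dh^\top-I\succ0,\qquad\det(Dh+Dh^\top-I)\ge1. \tag{12}
$$
A map satisfying (12) is strictly monotone, hence injective. It also has $|\det Dh|\ge1$, because $Dh\,Dh^\top\succeq Dh+Dh^\top-I$. Conversely, the maps in Theorem 5(a) satisfy (12). So the bounds on $\eta_{d,p}$ in Theorem 5, and Corollary 7, remain valid when the infimum is restricted to (12).

## 4. Case Study

Tang's numerical example is
$$
\dot x_1=\alpha x_1+x_2+\frac{\sin2\pi x_1}{2\pi},\qquad\dot x_2=x_1-x_2 .
$$
The origin is a sink for $\alpha<-2$. For $-2<\alpha<-1$, it is a saddle and there are further equilibria. We compute
$$
x\cdot f(x)=\alpha x_1^2+2x_1x_2-x_2^2+O(|x|),\qquad\operatorname{div}f=\alpha-1+\cos2\pi x_1\le\alpha .
$$
For every $\alpha<-1$, the quadratic form is negative definite, so the flow enters every sufficiently large disc about the origin. The negative divergence forces $\mathrm{vol}(\Lambda)=0$. By Theorem 2, on such a disc and for every Hurwitz reference,
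$$
\lim_{d\to\infty}\eta_{d,\infty}=0\qquad\text{on both sides of }\alpha=-2 .
$$
Thus the Jacobian bound does not keep the error away from zero after the bifurcation, even with injectivity and a uniform loss.

This is consistent with Tang's experiments, which use a fixed degree, regularization and the convex barrier. Indeed, (12) implies $|h(x)-h(x')|\ge|x-x'|/2$. At an equilibrium, $E_h=(I-\bar A)h$. Two equilibria $x,x'$ therefore force
$$
\|E_h\|_\infty\ge\tfrac14(1-e^{-b\tau})|x-x'|.
$$
The convex barrier was introduced as a computational substitute for invertibility. In this example, it supplies an obstruction that invertibility and the Jacobian bound together lack.

The Lorenz system with positive parameters also has negative divergence and enters a sufficiently large ball. Hence, even in its chaotic regime, polynomial embeddings with $|\det Dh|\ge1$ match it to any linear sink with arbitrarily small uniform residual on that ball.

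## 5. Conclusion

For flows entering a ball in dimension $n\ge2$, the approximation term $\epsilon_d$ has worst-case order $d^{-(n-1)/n}$, and it tends to zero regardless of bifurcation. With injectivity, the limiting uniform error measures the volume of the global attractor. For the scalar pitchfork and planar Hopf normal forms, the attractor gains volume at the bifurcation, and thresholding at degree $d$ has resolution of exact order $d^{-2/3}$ in the sense of Corollary 7.

These results concern population errors without a bound on the coefficients. Restricting the coefficients preserves the lower bounds but may invalidate the upper bounds. The matching upper bound near a bifurcation is proved only for (1). Its extension to general analytic families, and the exact order of $\epsilon_{d,p}$ in the critical window for $n\ge2$, are not settled here.
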